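# The Sample Complexity of the Knowledge Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient (KG) algorithm is a standard method for best arm identification, but the number of samples it needs on a given problem has been unknown. We determine this number up to constant factors. For $k$ normal arms with unit variances and gaps $\Delta_2\le\dots\le\Delta_k\le1$, it is
$$H\asymp\Big(\max_{j\ge2}\frac{\log j}{\Delta_j}\Big)\sum_{i\ge2}\frac1{\Delta_i}.$$
On every such instance, the expected time after which KG always recommends the best arm is of order $H$. So is the budget that guarantees a small constant probability of error on all instances with at least these gaps. We also give bounds on the sample allocation and the probability of error that hold from explicit budgets onward. As consequences, KG never needs more than a constant multiple of the budget of equal allocation, but it can need polynomially more than successive rejects. With bounded gaps and a budget linear in $k$, its probability of correct selection tends to zero.

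## 1 Introduction

In best arm identification (BAI), also called ranking and selection, an agent samples $k$ arms sequentially and then recommends the one it believes has the largest mean. The knowledge gradient algorithm [3, 2] pulls the arm whose next sample gives the largest expected increase in the maximal posterior mean. It has no tuning parameter and does not need to know the budget.

Most of its theory is asymptotic. Frazier, Powell and Dayanik [2] proved consistency. Ryzhov [10] found the limiting sampling rates, and Yang, Gao and Ho [13] found the rate of posterior convergence. Such limits need not describe the error at a finite budget, as Wu and Zhou [12] and Li and Wan [9] showed for other adaptive procedures.

There are two earlier finite-time analyses. Wang and Powell [11] compare KG with the optimal policy under a submodularity assumption. Li and Gao [7], whose paper is our starting point, bound the sample allocation, the probability of error (PE) and the simple regret (SR). Unless a fixed fraction of the budget is first spent uniformly, their bounds apply only after a random time that they cannot compute. They leave its quantification open. Thus the basic finite-time question remains: given the gaps, how many samples does KG need?

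We answer this question up to constant factors, with a complexity $H$ that differs from the usual sum of inverse squared gaps.

- After $O(H\log^3(1/\delta))$ rounds, with probability $1-\delta$, KG recommends the best arm forever. A similar bound holds for the convergence of its sampling rates (Theorem 3.1).
- The order $H$ is attained on every instance with bounded gaps (Theorem 3.2). It is also the order of the fixed budget needed to guarantee a small PE (Theorem 3.3).
- KG is not *sample optimal* in the sense of [4, 8]: no budget linear in $k$ keeps its probability of correct selection away from zero (Theorem 3.4). In contrast, Li, Fan and Hong [8] proved that the purely greedy rule is sample optimal.

As in [8], we view the rewards of each arm as a random walk run against a boundary. For KG the boundary moves, which causes two difficulties. First, inferior arms with nearly equal sample means can absorb all the samples. We limit this with a supermartingale built from three arms at a time. Second, a fixed-budget lower bound must show that errors persist. We show that one lucky arm can remain the recommendation while KG spends a constant fraction of its budget on much worse arms.

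### Organization of the Paper

Section 2 defines the problem, the algorithm and the performance measures. Section 3 states the results, and Section 4 evaluates them on examples. Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

There are $k\ge2$ arms. The rewards of arm $i$ are $\mathcal N(\mu_i,\sigma_i^2)$ with known $\sigma_i$, and all rewards are independent. For the analysis, label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_k$. Put $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$.

KG is invariant under a common shift and scaling of the rewards, so we assume
$$\mu_1=0,\qquad 1\le\sigma_i\le\rho .$$
An instance is *bounded* if also $\Delta_k\le\rho$. **Throughout, $c$ and $C$ denote positive constants that depend only on $\rho$.** Their values may change from line to line. Define
$$d_i=\min\{\Delta_i,1\},\qquad \lambda=\max_{j\ge2}\frac{\log j}{d_j},\qquad S=\sum_{i=1}^k\frac1{d_i},\qquad H=\lambda S.$$
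These definitions give
$$\lambda d_i\ge\log\max\{i,2\},\qquad 1/d_2\le2\lambda,\qquad k\le S\le2\lambda e^{\lambda}.\tag{1}$$

### 2.2 Knowledge Gradient

We use the non-informative prior, as in [7], so the first $k$ rounds pull each arm once. Let $\theta_i(N)$ be the mean of the first $N$ rewards of arm $i$. Its *weight* at that count is
$$w_i(N)=\sqrt{N(N+1)}/\sigma_i.$$
Note that $N\le\sigma_iw_i(N)\le\min\{N+\frac12,\sqrt2N\}$, and that a pull raises the weight by at most $2$.

In a round $t>k$, we write $N_i,\theta_i,w_i$ for the values just before the pull. The *leader* is the arm with the largest sample mean $\theta_{\max}$. The *rival* of arm $i$ is the arm with the largest sample mean among the others. Both are almost surely unique. Put
$$D_i=\big|\theta_i-\max_{j\ne i}\theta_j\big|,\qquad x_i=w_iD_i,$$
and call $x_i$ the *score* of arm $i$. KG pulls an arm maximizing $v_i=V(w_i,D_i)$, where
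$$V(w,D)=\mathbb E(Z/w-D)_+=f(-wD)/w,\qquad f(x)=x\Phi(x)+\phi(x).$$
Here $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. Ties are broken by any fixed rule that does not use the unknown means.

### 2.3 Performance Measures

Let $N_{i,n}$ be the number of pulls of arm $i$ after $n\ge k$ rounds, and let $J_n$ be the leader at that time.

- **PE and SR.** These are $e_n=\mathbb P(J_n\ne1)$ and $r_n=\mathbb E[\mu_1-\mu_{J_n}]$.
- **Settling time.** This is $T=\min\{n\ge k:J_t=1\text{ for all }t\ge n\}$.
- **Guaranteed budget.** This is the least $n_0\ge k$ such that $e_n\le\delta$ for all $n\ge n_0$, on every instance with the same variances and with gaps $\Delta_i'\ge\Delta_i$. We denote it by $n^*(\mu,\delta)$. Equal gaps give the classical indifference-zone formulation.

## 3 Theoretical Results

We begin with four lemmas. The first lists deterministic properties of KG, and the second is a standard line-crossing bound.

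**Lemma 3.1.** *Suppose arm $i$ is pulled in round $t>k$.*

*(a) Its rival $r$ has $w_r\ge w_i$.*

*(b) Every arm $j$ satisfies $x_i^2\le x_j^2+2\log_+(w_j/w_i)$. In particular, $x_i\le x_j+\sqrt{2\log(\rho t)}$.*

*(c) If $\theta_i<z\le\theta_{\max}$, then every arm $j$ satisfies $w_j\ge w_i$ or $w_j(z-\theta_j)\ge w_i(z-\theta_i)$.*

**Lemma 3.2.** *For $A,\beta>0$, the event*
$$G_i(A,\beta)=\{|\theta_i(N)-\mu_i|\le A/w_i(N)+\beta\ \text{ for all }N\ge1\}$$
*fails with probability at most $2e^{-A\beta/\rho}$.*

The third lemma says that near-ties do not last, even when the arms involved keep changing.

**Lemma 3.3.** *Let $B$ be a set of arms and $i\in B$. Let $\ell\ge1$ and $M>0$ be functions of the rewards of the arms outside $B$. Let $t_0$ be the first round in which $i$ is pulled with $w_i\ge M$. Consider the event that*

- *arm $i$ is pulled with $w_i\ge2M$ in some round $t_1$, and*
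- *whenever an arm $j\in B$ with $w_j\ge M$ is pulled during $[t_0,t_1]$, we have $w_j\le20M$ and $x_j\le\ell$, and the rival of $j$ is in $B$.*

*Given the rewards outside $B$, this event has probability at most $C|B|e^{-cM/\ell^2}$.*

The fourth lemma supplies the lucky arm for the lower bounds. Let $\psi$ be the continuous function that equals $0$ on $[0,\frac12]$, $-1$ at $1$ and $2$ on $[2,\infty)$, and is linear in between. For an integer $g\ge2$ and $0<\Delta\le\rho$, put
$$a=\frac1{600\rho},\qquad L=\frac{a\log g}{\Delta},\qquad W=\frac L{10\Delta}.\tag{2}$$
As $g\to\infty$, the quantities $L\Delta$, $L$ and $W$ tend to infinity uniformly in $\Delta$.

**Lemma 3.4.** *Fix $0<\varepsilon\le1/100$ and take any $g$ arms with means in $[-\Delta,0]$. The following holds with probability tending to one as $g\to\infty$, uniformly over $\Delta$ and the instance. One of these arms, the* decoy *$\star$, satisfies*
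$$\big|w_\star(N)\theta_\star(N)-L\psi(w_\star(N)/W)\big|\le\varepsilon L\quad\text{whenever }w_\star(N)\le3W.\tag{3}$$
*Another, the* anchor*, has sample mean at least $-2\Delta$ in every round in which $w_\star\ge W/2$.*

### 3.1 Analysis of the Sample Allocation and the Settling Time

Let $\alpha_i=(\sigma_i/\Delta_i)/\sum_j(\sigma_j/\Delta_j)$ be the limiting sampling rates found in [10].

**Theorem 3.1.** *Let $u\ge1$.*

*(i) On every instance, $\mathbb P(T>Cu^3H)\le e^{-u}$.*

*(ii) On a bounded instance, fix an arm $i$ and $\eta\in(0,1)$. With probability at least $1-e^{-u}$, for all $n\ge C\eta^{-2}u^3H$,*
$$N_{i,n}\le(1+\eta)\alpha_in\qquad\text{and}\qquad N_{j,n}\ge(1-\eta)\alpha_jn\ \text{ for all }j.$$

This gives the explicit starting time that was missing in [7]. The two factors of $H$ have a simple meaning. KG roughly equalizes the scores, and raising all of them to a value $x$ costs about $xS$ pulls. An inferior arm with score $x$ later regains the lead with probability about $e^{-cx\Delta_i}$. The sum of these probabilities becomes small when $x$ is of order $\lambda$.

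The bound is of the right order on each individual instance.

**Theorem 3.2.** *On every bounded instance, $\mathbb P(T\ge cH)\ge c$. Hence*
$$cH\le\mathbb E\,T\le CH.$$

### 3.2 Analysis of PE and SR

Since $e_n\le\mathbb P(T>n)$, Theorem 3.1 gives bounds that hold at every budget.

**Corollary 3.1.** *On every instance and for every $n\ge k$,*
$$e_n\le\exp\{1-c(n/H)^{1/3}\},\qquad r_n\le\Delta_k\exp\{1-c(n/H)^{1/3}\}.$$

A late error might be brief, so Theorem 3.2 does not bound $e_n$ from below. The next result produces errors that last.

**Proposition 3.1.** *There are constants $K\ge1$ and $\gamma\in(0,1/100)$, depending only on $\rho$, with the following property. Suppose the inferior arms consist of $g$* near *arms with gap $\Delta\le\rho$, and* far *arms $l$ with*
$$\Delta_l\ge K\Delta,\qquad\sum_{l\text{ far}}g^{-\Delta_l/(K\Delta)}\le1.$$
*Define $L$ by (2) and put $y_l=w_l\Delta_l$. With probability tending to one uniformly as $g\to\infty$, the following hold in every round $k<t\le e^{L^2/K}$ in which a far arm $l$ is pulled.*

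*(i) If $(1+\gamma)L\le y_l\le(1+2\gamma)L$, then arm 1 is not the leader.*

*(ii) If $y_l\ge L$ and $\theta_{\max}\ge-2\Delta$, then every far arm $l'$ has $y_{l'}\ge(1-\gamma/10)y_l$.*

**Theorem 3.3.** *For every bounded instance $\mu$ and every $\delta\le c$,*
$$cH\le n^*(\mu,\delta)\le CH\log^3(1/\delta).$$

To place $H$ among familiar quantities, let
$$H_1=\sum_id_i^{-2},\qquad U=k\max_{j\ge2}\frac{\log j}{d_j^2}.$$
The first is the usual complexity of BAI [1, 5]. Equal allocation needs at least $cU$ samples for a small constant PE on a bounded instance. Indeed, with $N$ pulls per arm, one of the arms $2,\dots,j$ exceeds its mean by $c\sqrt{(\log j)/N}$ with probability at least $c$, and independently $\theta_1\le0$ with probability $1/2$.

**Corollary 3.2.** *We have $H_1/2\le H\le\min\{\sqrt k\,H_1,\ CU\}$.*

### 3.3 Analysis with Many Arms

For equal gaps $\Delta\le1$, Theorem 3.3 gives an indifference-zone budget of order $k\Delta^{-2}\log k$. The next theorem shows that accepting a large error probability does not reduce this order.

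**Theorem 3.4.** *Let $k\to\infty$.*

*(i) For every sequence of bounded instances and all budgets $k\le n=o(k\sqrt{\log\log k})$, we have $e_n\to1$.*

*(ii) Fix $\Delta\in(0,1]$. There are instances with unit variances and gaps in $[\Delta,C\Delta]$, and budgets $n_k\ge ck\Delta^{-2}\log k$, such that the average of $e_n$ over $n_k\le n\le(1+c)n_k$ tends to one.*

**Remark 3.1.** In part (ii), $r_n\ge c\sqrt{k\log k/n}$ for most of these budgets. The minimax simple regret is of order $\sqrt{k/n}$ [6, Chapter 33], so KG is not minimax optimal.

## 4 Examples

The table gives orders of magnitude for three families with unit variances and gaps at most one.

| Gaps | $H_1$ | KG: $H$ | Equal allocation: $U$ |
|---|---|---|---|
| $\Delta_i=\Delta$ | $k/\Delta^2$ | $k\log k/\Delta^2$ | $k\log k/\Delta^2$ |
| $\Delta_i=(i-1)\Delta$ | $1/\Delta^2$ | $\log k/\Delta^2$ | $k/\Delta^2$ |
| $\Delta_2=k^{-1/2}$, all others $1$ | $k$ | $k^{3/2}$ | $k^2$ |

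The first family contains Instances 1 and 5 of [7]. On it, the guaranteed budget of KG has the same order as that of equal allocation. On the second, KG saves a factor $k/\log k$. On the third, KG needs order $k^{3/2}$ samples, whereas successive rejects [1] needs $O(k\log^2k)$. The first and third rows show that both upper bounds in Corollary 3.2 are attained up to constants.

## 5 Conclusions and Discussion

The single quantity $H$ governs the settling time of KG on every bounded instance, and its guaranteed budget for every bounded gap profile. It also bounds the time at which the limiting allocation becomes accurate.

The constants are not optimized, and we do not claim that the dependence on $\delta$ is sharp. The instance that witnesses the lower bound in Theorem 3.3 may have larger gaps than $\mu$. In particular, when all inferior means are exactly equal, we have not determined the budget at which $e_n$ itself becomes small. For a fixed gap it lies between the orders $k\sqrt{\log\log k}$ and $k\log k$.

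## Appendix

We use three standard facts.

- Ville's inequality: a positive supermartingale ever grows by a factor $R$ with probability at most $1/R$.
- A standard normal random walk ever exceeds the line $A+\beta N$, where $A,\beta>0$, with probability at most $e^{-2A\beta}$.
- The change-of-measure inequality $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$ (see [5]). It gives
$$Q(E)\ge\tfrac12\ \Longrightarrow\ P(E)\ge\tfrac14e^{-2\mathrm{KL}(Q\|P)}.\tag{A.1}$$

### A.1 Proof of Lemma 3.1

(a) The function $V$ is strictly decreasing in both arguments. If $i$ leads, then $D_r=D_i$. Otherwise $r$ leads and $D_r\le D_i$. In both cases $w_r<w_i$ would give $v_r>v_i$.

(b) The function $f(-x)/\phi(x)=\int_0^\infty se^{-xs-s^2/2}\,ds$ is decreasing, and so is $f(-x)$. Hence, for $x\ge0$ and real $x'$,
$$f(-x)/w\ge f(-x')/w'\ \Longrightarrow\ x^2\le(x'_+)^2+2\log_+(w'/w).\tag{A.2}$$
Apply this to $v_i\ge v_j$, and note that $w_j/w_i\le\rho t$.

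(c) Arm $i$ is not the leader. If $w_j<w_i$, then by (a) neither is $j$, and (b) gives $w_j(\theta_{\max}-\theta_j)\ge w_i(\theta_{\max}-\theta_i)$. Now subtract $w_j(\theta_{\max}-z)\le w_i(\theta_{\max}-z)$. ∎

### A.2 Proof of Lemma 3.2

The event holds if the standard walk $N(\theta_i(N)-\mu_i)/\sigma_i$ stays within $\pm(A/\sqrt2+\beta N/\rho)$. Apply the line-crossing bound to each side. ∎

### A.3 Proof of Lemma 3.3

Condition on the rewards outside $B$. We may assume $M\ge4$. Call an arm *heavy* if its weight is at least $M$, and let $\kappa$ be a small absolute constant. Apply Lemma 3.2 with $\beta=\kappa/(2\ell)$ and $A=M\beta$. Outside an event of probability $2|B|e^{-\kappa^2M/(4\rho\ell^2)}$, every heavy arm of $B$ always satisfies
$$|\theta_j-\mu_j|\le\kappa/\ell.\tag{A.3}$$
Call a round $t\ge t_0$ *irregular* if it pulls a heavy arm of $B$ that violates (A.3) or one of the three conditions in the lemma. Irregularity is determined before the reward is seen.

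From round $t_0$ on, let $F$ be the sum of $e^{M\theta_j/\ell}$ over the following arms $j$: arm $i$, and the two heavy arms of $B\setminus\{i\}$ with the largest sample means (or as many as exist). Pulling an arm that does not appear in this sum cannot decrease $F$.

Suppose a regular round pulls an arm $j$ that does appear. Its rival is in $B$ and is heavy by Lemma 3.1(a), so the rival also appears. Since $D_j\le\ell/M$, the share $p$ of arm $j$ in $F$ lies in $[1/9,3/4]$.

The pull changes $M\theta_j/\ell$ by a variable $\xi\sim\mathcal N(m,s^2)$, where
$$s=\frac{M\sigma_j}{\ell(N_j+1)}\in\Big[\frac1{30\ell},\frac1\ell\Big],\qquad|m|=\frac{s|\theta_j-\mu_j|}{\sigma_j}\le30\kappa s^2.$$
It changes $\log F$ by at least $h(\xi)=\log(1-p+pe^\xi)$. Uniformly in $p\in[1/9,3/4]$, we have $|h(\xi)|\le|\xi|$ and $h(\xi)\ge p\xi+c\min\{\xi^2,1\}$. As $|m|\le s\le1$, for $0<\nu\le1$ we get
$$\mathbb Ee^{-\nu h(\xi)}\le1-\nu\,\mathbb Eh(\xi)+\nu^2\,\mathbb E\big[\xi^2e^{|\xi|}\big]\le1-\nu s^2(c-30\kappa-C\nu).$$
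So there is an absolute $c_1>0$ such that this is at most $e^{-\nu c_1/\ell^2}$ for all small enough $\kappa$ and $\nu$. Fix such values with $\kappa\le c_1/16$.

Let $n_i$ count the pulls of arm $i$ since the start of round $t_0$. We have shown that $F^{-\nu}e^{\nu c_1n_i/\ell^2}$, stopped at the first irregular round, is a supermartingale.

On the event of the lemma together with (A.3), rounds $t_0,\dots,t_1$ are regular. In round $t_0$ we have $F\ge e^{M\theta_i/\ell}$, and in round $t_1$ we have $F\le9e^{M\theta_i/\ell}$. Between these rounds $\theta_i$ changes by at most $2\kappa/\ell$, and $n_i$ reaches at least $(M-2)/2\ge M/4$. The supermartingale has therefore grown by a factor of at least $9^{-\nu}e^{\nu c_1M/(8\ell^2)}$. Ville's inequality completes the proof. ∎

### A.4 Proof of Lemma 3.4

**The decoy.** Consider one of the $g$ arms and omit its index. The counts with $w(N)\le3W$ satisfy $N\le3\rho W$. Let $b_N=\sigma L\psi(N/(\sigma W))$. Since $\psi$ is 3-Lipschitz, $|b_N-b_{N-1}|\le30\Delta$. Let $Q$ be the law under which the $N$th reward has mean $b_N-b_{N-1}$ for these counts. Then
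$$\mathrm{KL}(Q\|P)\le3\rho W(31\Delta)^2/2\le145\rho L\Delta.$$

By Kolmogorov's inequality, $\max_N|N\theta(N)-b_N|\le\sigma\varepsilon L/3$ with $Q$-probability at least $1-3\rho/(\varepsilon^2L\Delta)$. This exceeds $1/2$ for large $g$. On this event the bounds on $\sigma w(N)$ in Section 2.2 make the left side of (3) at most $\varepsilon L/2+30\Delta\le\varepsilon L$.

By (A.1), the arm satisfies (3) with probability at least $e^{-300\rho L\Delta}=g^{-1/2}$. By independence, a decoy exists with probability at least $1-e^{-\sqrt g}$.

**The anchor.** Let the anchor be the first of the $g$ arms to have both $w\ge W/4$ and $\theta\ge-\Delta$. At that stopping time, $N(\theta(N)+2\Delta)\ge W\Delta/8$. As a function of $N$, this quantity continues as a normal random walk with drift at least $\Delta$ and step variance at most $\rho^2$. It ever becomes negative with probability at most $e^{-W\Delta^2/(4\rho^2)}=o(1)$.

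A decoy has $|\theta_\star|\le40\varepsilon\Delta\le\Delta$ at weights in $[W/4,W/2]$, so the anchor has been chosen by then. At weights close to $W$ a decoy has $\theta_\star<-2\Delta$. Hence, outside the exceptional event above, the anchor is not the decoy. ∎

### A.5 Proof of Theorem 3.1

Let $\eta\le1/100$; for part (i), take $\eta=1/100$. In this proof, put
$$A=C_1u\lambda/\eta,\qquad L=4A/\eta,$$
with $C_1$ large. Let $\tau$ be the first round $t>k$ in which the pulled arm has score at least $L$.

**Step 1: three events.** By Lemma 3.2 and (1), the event $\mathcal E_1=\bigcap_iG_i(A,\eta d_i)$ fails with probability at most $2\sum_i\max\{i,2\}^{-C_1u/\rho}\le e^{-u}/4$.

We measure the bad luck of arm 1 by
$$R(\beta)=\sup_N\big[w_1(N)(-\theta_1(N)-\beta)\big]_+,\qquad\ell(d)=\frac1d+\sup_{0<s\le1}s^2R(sd/2).$$
For $0<d\le1$ we have $\ell(d)\ge\max\{1,R(d/2)\}$. Moreover, $\ell(d)$ is nonincreasing and $d^2\ell(d)$ is nondecreasing.

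Put $Y_i=d_i\ell(d_i)$. Splitting the range of $s$ dyadically and using Lemma 3.2 gives
$$\mathbb P(Y_i>1+y)\le\sum_{m\ge0}2\exp(-2^{m-2}y/\rho).$$
So $Y_i$ has an exponential tail, and $\|Y_i^2\|_q\le Cq^2$ for $q\ge1$. By the inequalities of Minkowski and Markov with $q=u+2$, the event
$$\mathcal E_2=\Big\{\sum_iY_i^2/d_i\le Cu^2S\Big\}$$
fails with probability at most $e^{-u}/4$.

Define
$$M_i=(100L+C_2u\lambda Y_i^2)/d_i,\qquad B_i=\{j\ne1:d_i/2\le d_j\le2d_i\}.$$
The monotonicity properties of $\ell$ give $M_j\le8M_i$ for $j\in B_i$. We also have $M_i/\ell(d_i)^2\ge C_2u\lambda d_i$, and $|B_i|\le e^{2\lambda d_i}$ by (1).

Let $\mathcal E_3$ be the event that, for every $i\ne1$, the event of Lemma 3.3 with parameters $(B_i,i,\ell(d_i),M_i)$ does not occur. The random parameters depend only on the rewards of arm 1. For a large $C_2$ that does not depend on $C_1$, the event $\mathcal E_3$ fails with probability at most
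$$\sum_{i\ge2}Ce^{(2-cC_2u)\lambda d_i}\le e^{-u}/4.$$
From now on we work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

**Step 2: before $\tau$, no arm $i$ is pulled with $w_i\ge2M_i$.** Suppose this first happens in round $t_1<\tau$, for arm $i$. Call an arm heavy if its weight is at least $M_i$. A heavy arm $j$ satisfies
$$|\theta_j-\mu_j|\le(\Delta_i+\Delta_j)/100.\tag{A.4}$$
If it is pulled before $\tau$, then $D_j\le\Delta_i/100$ and its rival is heavy.

If $i=1$, then (A.4) gives $D_1\ge0.96\Delta_1$, a contradiction. So $i\ne1$, and in round $t_1$ we have $\theta_{\max}\le\theta_i+D_i\le-0.97\Delta_i$. By (A.4), arm 1 is not heavy in that round, and every heavy arm $j$ has $\Delta_j\ge0.95\Delta_i$. Weights only increase, so both statements hold in all earlier rounds too. In particular, heavy arms have $\theta_j\le-\Delta_i/2$ up to round $t_1$.

Let $t_0$ be the first round in which $i$ is pulled while heavy. Suppose a heavy arm $j$ with rival $r$ is pulled during $[t_0,t_1]$. Both sample means are at least
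$$\theta_{\max}-D_j\ge\theta_i-\Delta_i/100\ge-1.03\Delta_i.$$
By (A.4), both gaps are at most $1.06\Delta_i$. Hence $j,r\in B_i$, and $w_j\le2M_j+2\le20M_i$.

One of $j,r$ leads, so $\theta_{\max}\le-d_i/2$. Arm 1 is lighter than $j$ and does not lead, so Lemma 3.1(b) gives
$$x_j\le x_1=w_1(\theta_{\max}-\theta_1)\le R(d_i/2)\le\ell(d_i).$$
This contradicts $\mathcal E_3$.

Consequently $w_i\le3M_i$ in all rounds up to $\tau$, and
$$\tau\le1+3\rho\sum_iM_i\le C(L+u^3\lambda)S,\tag{A.5}$$
where $C$ does not depend on $C_1$.

**Step 3: the state in round $\tau$.** By (A.5) and (1), $2\log(\rho\tau)\le L^2/4$ when $C_1$ is large. By Lemma 3.1(b), all scores in round $\tau$ are at least $L/2$.

Let $p$ be the leader and $i\ne p$. Since $D_p\le D_i$, both $A/w_i$ and $A/w_p$ are at most $2AD_i/L=\eta D_i/2$. On $\mathcal E_1$ this yields
$$(1-\eta)D_i\le\mu_p-\mu_i+\eta(d_p+d_i).$$
If $p\ne1$, the choice $i=1$ makes the right side negative, which is impossible. So $p=1$. The same inequality then gives $D_i\le2\Delta_i$ for $i\ne1$, and $D_1\le D_2\le2\Delta_1$. Therefore, in round $\tau$ and in all later rounds,
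$$y_i:=w_i\Delta_i\ge L/4\quad\text{and}\quad|\theta_i-\mu_i|\le2\eta\Delta_i\qquad\text{for all }i.\tag{A.6}$$
Thus $T\le\tau$, and (A.5) proves (i).

**Step 4: the allocation.** Let the instance be bounded. By (A.6), $|x_j-y_j|\le4\eta y_j$ from round $\tau$ on. If arm $i$ is pulled in such a round, then every $j$ satisfies $w_j/w_i\le2\rho\lambda y_j\le y_j^2$. Lemma 3.1(b) gives
$$x_i\le x_j+2\sqrt{y_j}\le x_j+\eta y_j,$$
and hence $y_i\le(1+10\eta)y_j$.

For $n\ge\tau$, put $q_i=N_{i,n}\Delta_i/\sigma_i$ and $q=\min_iq_i$. If arm $i$ is pulled during $[\tau,n]$, its last such pull gives $q_i\le(1+10\eta)(q+\rho)+\rho\le(1+11\eta)q$. Otherwise $q_i\le3M_i\Delta_i$. Thus
$$q_i\le\max\{(1+11\eta)q,\ 300\rho L+Cu\lambda Y_i^2\}.\tag{A.7}$$

Let $\bar q=\sum_i\alpha_iq_i=n/\sum_i(\sigma_i/\Delta_i)$, so that $\bar q\ge n/(\rho S)$. Averaging (A.7) and using $\mathcal E_2$ gives
$$q\le\bar q\le\max\{(1+11\eta)q,\ 300\rho L\}+Cu^3\lambda.$$
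For $n\ge C\eta^{-2}u^3H$ with $C$ large, this forces $q\ge(1-12\eta)\bar q$.

For the fixed arm $i$, we have $Y_i\le Cu$ outside a further event of probability $e^{-u}/4$. Then (A.7) gives $q_i\le(1+11\eta)\bar q$. Since $N_{j,n}/(\alpha_jn)=q_j/\bar q$, rescaling $\eta$ proves (ii). ∎

Every instance is bounded for some $\rho$, so part (ii) also shows that every arm is almost surely pulled infinitely often.

### A.6 Proof of Theorem 3.2

The upper bound on $\mathbb ET$ follows from Theorem 3.1(i). Let $j$ attain the maximum defining $\lambda$, and let $j_0$ be a large constant.

**Case $j\le j_0$.** Let $\mu'$ be the instance in which $\mu_2$ is raised from $-\Delta_2$ to $\Delta_2$. Its ordered gaps lie in $[\Delta_i,2\Delta_i]$. Apply Theorem 3.1 to $\mu'$, with $2\rho$ in place of $\rho$, $u=2$ and $\eta=1/2$, at the budget $n=\lceil CH\rceil$. With probability at least $1/2$ under $\mu'$, arm 2 is recommended and $N_{2,n}\le C\lambda/d_2$.

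This event involves only the first $C\lambda/d_2$ rewards of arm 2 and the rewards of the other arms. The divergence between the two laws of these rewards is at most $C\lambda d_2\le C\log j_0$. By (A.1), $e_n\ge c$ under $\mu$, and so $\mathbb P(T>n)\ge c$.

**Case $j>j_0$.** Put $\Delta=\Delta_j$. For $2\le l\le j$ we have $1/d_l\le\lambda/\log l$, so $\sum_{l\le j}1/d_l\le C\lambda j/\log j=Cj/d_j$. It follows that
$$\sum_l\frac1{\max\{\Delta,\Delta_l\}}\ge cS.\tag{A.8}$$

Apply Lemma 3.4 to the arms $2,\dots,j$ with $\varepsilon=1/100$. The corresponding $L$ in (2) is at least $c\lambda$. Let $t$ be the first round in which the decoy is pulled with $w_\star\ge W$. In that round $\theta_{\max}\ge-2\Delta$, and (3) gives $w_\star(-2\Delta-\theta_\star)\ge L/2$. By Lemma 3.1(c), each arm $l$ satisfies
$$w_l\ge W\qquad\text{or}\qquad w_l(-2\Delta-\theta_l)\ge L/2.$$

On $G_l(L/4,\Delta)$, the second alternative implies $w_l|\mu_l|\ge L/4$. So on that event $w_l\ge L/(10\max\{\Delta,\Delta_l\})$. Each of these events fails with probability $o(1)$ as $j\to\infty$. By Markov's inequality and (A.8), with probability $1-o(1)$ we have $t\ge cH$. With the same probability, $G_1(L/4,\Delta)$ holds and $w_1\ge W$.

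From then on, $\theta_1\le3.5\Delta$. When the decoy first reaches weight $2W$ or more, it has $\theta_\star\ge9\Delta$. Hence $T\ge t\ge cH$. ∎

### A.7 Proof of Proposition 3.1

Put $b=32\rho/a$ and $\gamma=1/(48b)$. Let $\varepsilon$ be a sufficiently small absolute multiple of $\gamma/b$, and put $K=b/\varepsilon^2$. The notation $O(\varepsilon)$ hides absolute constants. Call arm 1 and the near arms the *core* arms.

We work on the event of Lemma 3.4 for the near arms, intersected with

- $G_1(\varepsilon L,\varepsilon\Delta)$,
- $G_i(L/16,b\Delta)$ for all near arms $i$, and
- $G_l(\varepsilon L,\varepsilon\Delta_l)$ for all far arms $l$.

By Lemma 3.2, these three conditions fail with probability at most $o(1)$, $2/g$ and $2\sum_lg^{-2\Delta_l/(K\Delta)}\le2/g$, respectively. The rest of the proof is deterministic.

Every arm satisfies $\theta_i\le L/(16w_i)+2b\Delta$, and core arms satisfy the same bound for $|\theta_i|$. We consider only rounds $t\le e^{L^2/K}$. By Lemma 3.1(b), the score of the pulled arm then exceeds any other score by at most $\varepsilon L$.

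**Step 1: high rounds.** Call a round *high* if the pulled arm has score at least $0.6L$. All scores are then at least $L/2$.

Let $p$ be the leader and let $i\ne p$ be any core arm. Since $1/w_i$ and $1/w_p$ are at most $2D_i/L$, we get $D_i\le D_i/4+4b\Delta$, so $D_i\le6b\Delta$. Hence $w_i,w_p\ge L/(12b\Delta)$ and $|\theta_{\max}|\le3b\Delta$. A far arm of such weight has sample mean below $-3b\Delta$, so the leader is not far. It follows that in a high round
$$w_i\ge\frac W{2b}\ \ (i\text{ core}),\qquad|\theta_1|\le\gamma\Delta,\qquad x_l=(1+O(\varepsilon))y_l\ \ (l\text{ far}).\tag{A.9}$$
Moreover, from a high round on, all far arms have $\theta_l<-2\Delta$.

Under the hypotheses of (ii), $x_l\ge(1-2\varepsilon-2/K)y_l$, so the round is high. Then (A.9) proves (ii).

Let $\tau$ be the first round in which the pulled arm has score at least $(1+3\gamma)L$. By (A.9), all far arms have $y_l>(1+2\gamma)L$ from round $\tau$ on. It therefore suffices to prove (i) for rounds before $\tau$.

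**Step 2: the bottom of the decoy's path.** Put $z=40\gamma\Delta$, so that $zW=4\gamma L$. Let $N^+$ be the first count with $w_\star(N^+)\ge2W$. For $N\le N^+$, define
$$V_N(\zeta)=V\big(w_\star(N),\zeta-\theta_\star(N)\big),\qquad\xi_N(\zeta)=w_\star(N)\big(\zeta-\theta_\star(N)\big).$$
Let $N^-$ be the largest minimizer of $V_N(z)$.

By (3), $\xi_N(z)/L$ is within $\varepsilon$ of $4\gamma s-\psi(s)$, where $s=w_\star(N)/W$. This function has its maximum $1+4\gamma$ at $s=1$, with slopes of magnitude at least $2$ on both sides. Use (A.2) to compare $N^-$ with a count of weight in $[W,W+2]$. This gives
$$\xi_{N^-}(z)\ge(1+4\gamma-3\varepsilon)L,\qquad|w_\star(N^-)/W-1|\le2\varepsilon.\tag{A.10}$$

We also claim that
$$V_N(\zeta)>V_{N^-}(\zeta)\qquad\text{for }N^-<N\le N^+\text{ and }\zeta\le z.\tag{A.11}$$
This holds at $\zeta=z$ by the choice of $N^-$. Since $w_\star(N)>w_\star(N^-)$, it forces $\xi_N(z)<\xi_{N^-}(z)$, and this inequality persists for $\zeta\le z$. As $V_N'(\zeta)=-\Phi(-\xi_N(\zeta))$, the difference $V_N-V_{N^-}$ is decreasing on $(-\infty,z]$. This proves (A.11).

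**Step 3: the decoy is not pulled at count $N^+$ before $\tau$.** Suppose it is, in round $t_1<\tau$. Let $t_0<t_1$ be the round in which it is pulled at count $N^-$. Let $p$ be the leader in round $t_0$, with sample mean $\zeta$.

The anchor gives $\zeta\ge-2\Delta$. By (A.10), $\xi_{N^-}(\zeta)\ge0.6L$, so $p\ne\star$ and round $t_0$ is high. Then (A.9) improves the bound to $\zeta\ge-\gamma\Delta$. By (A.10) again, all scores in round $t_0$ are at least $(1-\gamma)L$. Also $\zeta\le z$, since otherwise (A.10) would give $t_0\ge\tau$.

Arm 1 and the anchor both have sample means at least $-2\Delta$. Hence $D_p\le3\Delta$, and $w_p\ge(1-\gamma)L/(3\Delta)>3W$. So $p$ is heavier than the decoy up to round $t_1$.

Let $t$ be the first round in $(t_0,t_1)$ that pulls a core arm $i\ne\star$. If there is none, let $t=t_1$. In round $t$, all core arms other than the decoy are in the same state as in round $t_0$, and all far arms are below $-2\Delta$. The leader is therefore $p$ or $\star$.

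*Suppose $p$ leads.* Then $t<t_1$, because $\theta_\star(N^+)\ge9\Delta>\zeta$. By (A.11), $v_\star$ is strictly larger than it was in round $t_0$, when it was maximal. If $i\ne p$, then $v_i$ is unchanged. If $i=p$, its rival is not the decoy, by Lemma 3.1(a). The rival is then an unchanged core arm, so $D_p$ has not decreased and $v_p$ has not increased. In both cases $v_i<v_\star$, a contradiction.

*Suppose the decoy leads.* Then $D_\star=\theta_\star-\zeta$. If $t=t_1$, the pulled arm has score $x_\star\ge(2-\varepsilon-12\gamma)L$, which contradicts $t_1<\tau$. If $t<t_1$, then $i\ne p$ by Lemma 3.1(a). The score of $i$ has risen by $w_iD_\star$ since round $t_0$, so (A.9) gives
$$x_i\ge(1-\gamma)L+\frac{x_\star}{6b}.$$
Since $i$ is pulled, $x_\star\ge x_i-\varepsilon L\ge L/2$. Therefore
$$x_i\ge\Big(1-\gamma+\frac1{12b}\Big)L=(1+3\gamma)L,$$
which contradicts $t<\tau$.

**Step 4: proof of (i).** Suppose that before $\tau$ a far arm $l$ with $y_l\ge L$ is pulled while arm 1 leads. Then $w_1\ge w_l$, so $x_l\ge(1-4\varepsilon)y_l$ and the round is high. By Step 3, $w_\star\le3W$. Hence (3) and (A.9) give
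$$x_l\le w_\star(\theta_1-\theta_\star)+\varepsilon L\le(1+0.3\gamma+2\varepsilon)L.$$
By (A.9), $y_l<(1+\gamma)L$. ∎

### A.8 Proof of Theorem 3.3

Increasing the gaps cannot increase $H$, so the upper bound follows from Theorem 3.1(i). Let $j$ attain $\lambda$. If $j$ is bounded by a constant, the first case of Section A.6 gives the lower bound. So assume that $j$ is large.

Put $\Delta=\Delta_j$ and $g=\lceil j^{1/4}\rceil$. Give the arms $2,\dots,g+1$ the gap $\Delta$. Give each arm $l>g+1$ the gap $\Delta_l'=8K\max\{\Delta,\Delta_l\}$. No gap has decreased.

For $l\ge j$, we have $\Delta_l/\Delta\ge d_l/d_j\ge\log l/\log j$. Therefore
$$\sum_{l>g+1}g^{-\Delta_l'/(K\Delta)}\le\sum_l\max\{l,j\}^{-2}\le2/j\le1.$$
So Proposition 3.1 applies to the new instance, with $c\lambda\le L\le\lambda$.

Apply Theorem 3.1(ii) to the new instance, with $8K\rho$ in place of $\rho$. With probability at least $3/4$, all far arms have $y_l>(1+2\gamma)L$ after $\bar n=\lceil CH\rceil$ rounds. By (1), $\bar n\le e^{L^2/K}$ for large $j$.

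While $y_l$ crosses $[(1+\gamma)L,(1+2\gamma)L]$, arm $l$ is pulled at least $\gamma L/(4\Delta_l')$ times. By (A.8) and $g+1\le j/2$, these pulls total at least $cH$. On the event of Proposition 3.1, the leader is wrong at each of them. Hence the new instance satisfies
$$\sum_{k\le n\le\bar n}e_n\ge c_0H$$
for a constant $c_0>0$. The terms with $n<c_0H/2$ contribute at most $c_0H/2$. So some $n\ge c_0H/2$ has $e_n\ge c_0H/(2\bar n)\ge c$. ∎

### A.9 Proof of Corollary 3.2

By (1), $H_1\le S/d_2\le2H$. Since $j/d_j^2\le H_1$ and $\log j\le\sqrt j$, we have $\lambda\le\sqrt{H_1}$. The Cauchy–Schwarz inequality gives $S\le\sqrt{kH_1}$, so $H\le\sqrt k\,H_1$.

Finally, $1/d_j\le\sqrt{U/(k\log j)}$ for $j\ge2$. This gives $\lambda\le\sqrt{U\log k/k}$ and $S\le C\sqrt{Uk/\log k}$, so $H\le CU$. ∎

### A.10 Proof of Theorem 3.4

**(i)** Let $m=n/k$. By Lemma 3.2, there is a constant $C_0$ such that each arm has $\inf_N\theta_l(N)\ge-C_0$ with probability at least $3/4$. With probability $1-o(1)$, more than half of the arms have this property. Fewer than half receive more than $2m$ pulls. So some arm $l$ has $w_l\le3m$ and $\theta_l\ge-C_0$ in all rounds up to $n$.

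Fix $\Theta\ge C_0+2$ and put $w^\circ=1/V(3m,2\Theta)$. Then $w^\circ>6m\Theta$ and $\log w^\circ\le Cm^2\Theta^2=o(\log\log k)$. The first $\lceil\rho w^\circ\rceil$ rewards of a given arm all lie in $[\Theta,\Theta+1]$ with probability at least $e^{-C\Theta^2w^\circ}=k^{-o(1)}$. So with probability $1-o(1)$ this happens for some arm $i$.

Suppose arm $i$ is pulled with $w_i\ge w^\circ$ by round $n$. In the first such round, $\theta_i\in[\Theta,\Theta+1]$. There are two cases.

- If $\theta_{\max}\le\Theta+2$, then $D_l\le2\Theta$, and $v_l\ge1/w^\circ>f(0)/w_i\ge v_i$.
- If $\theta_{\max}>\Theta+2$, then Lemma 3.1(c) with $z=\Theta+2$ gives $6m\Theta\ge w^\circ$.

Both are impossible. Hence $\theta_i\ge\Theta$ after round $n$, and
$$\mathbb P(J_n=1)\le\mathbb P\big(\sup_N\theta_1(N)\ge\Theta\big)+o(1).$$
Let $\Theta\to\infty$ and use Lemma 3.2.

**(ii)** Take $g=\lceil k^{1/4}\rceil$ near arms with gap $\Delta$, and $k'=k-g-1$ far arms with gap $\Gamma=4K\Delta$. Proposition 3.1 applies, and its horizon exceeds every power of $k$. The following statements hold with probability $1-o(1)$.

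Each near arm has $\inf_N\theta_i(N)\ge-2\Delta$ with a positive probability that does not depend on $k$. Hence $\theta_{\max}\ge-2\Delta$ in all rounds. By Proposition 3.1(ii), within the horizon the far arms satisfy
$$\max_ly_l\le\max\Big\{L,\ \frac{\min_ly_l}{1-\gamma/10}\Big\}+2\Gamma.\tag{A.12}$$

Apply Theorem 3.1(ii) to each core arm, with $\rho=4K$, $u=\log k$ and $\eta=1/2$. It shows that the core arms together receive $O(g\log^4k)=o(k)$ pulls in the first $k\log^2k$ rounds.

Now consider the rounds $t$ with
$$(1+1.4\gamma)L\le t\Gamma/k'\le(1+1.6\gamma)L.$$
They form an interval whose position and length are both of order $k\Delta^{-2}\log k$. In each of them, the average of $y_l$ over the far arms is $t\Gamma/k'+O(1)$. By (A.12), every $y_l$ then lies in $[(1+\gamma)L,(1+2\gamma)L]$.

By Proposition 3.1(i), arm 1 can lead only in those rounds of the interval that pull a core arm, and there are $o(k)$ of them. Taking expectations completes the proof. ∎
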